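# Binary Autoencoding Is Hard Even with Polynomially Many Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case optimal binary autoencoder based on pairwise correlations solves a biconvex problem that resembles PCA. We show that it cannot be learned efficiently, even with massive overparametrization. Fix any $\gamma>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time learner given $N\times N$ binary data and $N^{\Omega(1)}$ real-valued hidden units can come within $N^{-\gamma}$ per bit of the best loss of $O(\log^4N)$ binary units. For competitors with logarithmically bounded logits, this shows that the width needed to reach accuracy $\epsilon$ efficiently is polynomial in $1/\epsilon$, whereas PCA needs no extra width at all. The main tool is a gap problem for independent sets whose soundness survives when a set is replaced by a matrix of polynomial rank.

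## 1 Introduction

Suppose that $n$ vectors of $V$ bits are to be compressed into $H$ hidden units each, and that the decoder may remember the correlations between hidden units and data bits. Balsubramani (2016) showed that the minimax decoder for cross-entropy loss is then one layer of logistic neurons. The resulting loss is convex in the encodings and convex in the weights, which suggests learning by alternating minimization.

That work presents the method as a binary counterpart of principal component analysis (PCA), and asks how the convergence of the two compares. PCA is also biconvex, yet its global optimum is easy to compute and it has no spurious local minima (Baldi & Hornik (1989)). Can some efficient algorithm compete with the best binary autoencoder?

Hardness at a fixed width would not settle this. The usual remedy for a nonconvex loss is to add hidden units, and with $V$ units the problem becomes trivial. A learner that matched the best $H$-unit autoencoder using $H^{10}$ units would still be a useful compressor.

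We show that no such learner exists unless $\mathsf{NP}\subseteq\mathsf{BPP}$. A polylogarithmic number of bits can achieve a loss that efficient algorithms cannot reach with a fixed power of $V$ real numbers.

The difference from PCA comes from curvature. Cross-entropy is flat where the decoder is confident, so a few hidden units can make some entries of the data far more important than others. One further unit can then be made to select an independent set in a graph. Most of our work goes into showing that polynomially many units are no substitute for that one.

### 1.1 Notation

The data, encodings and weights are matrices $\mathbf X\in\{\pm1\}^{V\times n}$, $\mathbf E\in[-1,1]^{H\times n}$ and $\mathbf W\in\mathbb R^{V\times H}$. The loss per bit of a matrix of logits $U$ is

$$\mathcal L(U):=\frac1{nV}\sum_{v,i}\ln\left(1+e^{-X_{vi}U_{vi}}\right).$$

Let $\sigma(y):=1/(1+e^{-y})$. Let $d(y,y')$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathrm{Ber}(\sigma(y))\,\|\,\mathrm{Ber}(\sigma(y')))$. We write $[m]:=\{1,\dots,m\}$, and $\mathbf 1_A$ for the indicator vector of a set $A$.

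### 1.2 Problem Setup

By Theorem 1 of Balsubramani (2016), the minimax loss per bit of a decoder that knows $\mathbf E$ and the correlations $\frac1n\mathbf X\mathbf E^\top$ is $\inf_{\mathbf W}\mathcal L(\mathbf{WE})$. The best losses with real and with binary encodings are therefore

$$\mathrm{OPT}_K:=\inf_{\operatorname{rank}U\le K}\mathcal L(U),\qquad \mathrm{OPT}^{\rm bin}_H:=\min_{\mathbf E\in\{\pm1\}^{H\times n}}\ \inf_{\mathbf W}\ \mathcal L(\mathbf{WE}).$$

An *$(H,K,\epsilon)$-learner* is a randomized polynomial-time algorithm with the following behavior.

- Given $\mathbf X$, it outputs weights and real-valued encodings with $K$ hidden units.
- With probability at least $2/3$, their loss is at most $\mathrm{OPT}^{\rm bin}_H+\epsilon$.

Section 2 shows how large $K$ must be, and Section 3 constructs the hard data. Related work follows in Section 4 and extensions in Section 5. Proofs are in Appendix A.

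## 2 The Width Needed for Efficient Learning

We take $n=V=N$.

**Theorem 1.** *Fix $\gamma\in(0,1/3]$, and put $\epsilon=N^{-\gamma}$ and $K=\lfloor\epsilon^{-c}\rfloor$ with $c=10^{-5}$. A randomized polynomial-time reduction maps a Boolean formula to data $\mathbf X\in\{\pm1\}^{N\times N}$, an integer $H=O(\log^4N)$ and a rational $\tau$, such that with probability $1-o(1)$:*

- *if the formula is satisfiable, then $\mathrm{OPT}^{\rm bin}_H\le\tau$, and loss at most $\tau$ is achieved with logits of magnitude $O(\log N)$;*
- *otherwise, $\mathrm{OPT}_K\ge\tau+2\epsilon$.*

*In particular, there is no $(H,K,\epsilon)$-learner unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

The second case restricts only the rank of the logits. So it also covers deep autoencoders with arbitrary encoders, provided that the last hidden layer has fewer than $K$ units. Under the same assumption, alternating minimization has no polynomial-time global guarantee at these widths, from any efficiently computable initialization.

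A standard method shows that a power of $1/\epsilon$ is the right form for the bound.

**Proposition 2.** *Given $\mathbf X,H,\beta,\epsilon$, one can find in time $\operatorname{poly}(n,V,H,\beta,1/\epsilon)$ an autoencoder with $\lceil4H\beta^2/\epsilon\rceil$ units whose loss is at most $\mathcal L(U)+\epsilon$ for every $U$ of rank at most $H$ with entries in $[-\beta,\beta]$.*

Against the competitors in Theorem 1, therefore, $\epsilon^{-1}\operatorname{polylog}N$ units suffice and $\epsilon^{-c}$ do not.

## 3 Constructing Hard Data

### 3.1 Hiding an Independent Set in the Loss

Let $G$ be a graph on $[m]$, and let $C\ge42$ be an integer constant. Call $\kappa\in\mathbb R^{m\times m}$ a *profile* of $G$ if

$$\kappa_{aa}=0,\qquad 0.9\le\kappa_{ab}\le C\ \text{ on edges},\qquad \kappa_{ab}\le-0.9\ \text{ on all other pairs}.$$

For a large integer $q$, define

$$\Lambda:=20\ln q,\qquad L_{ab}:=\Lambda(C-\kappa_{ab}),\qquad T:=L+I.$$

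We look for independent sets of size $M$, and assume that

$$m\le q^6,\qquad m\le Mq^3/1000,\qquad \max_{a,b}L_{ab}\le q^5.\tag{1}$$

Consider randomized data whose $(a,b)$ entry is $+1$ with probability $\sigma(T_{ab})$. The total expected loss of $U$ exceeds the entropy of these data by

$$D(U):=\sum_{a,b}d(T_{ab},U_{ab}).$$

The logits $L$ are wrong only on the diagonal, where each entry costs $g:=d(C\Lambda+1,C\Lambda)$. To do better, an autoencoder must repair diagonal entries. Disturbing an edge while doing so is very expensive, and moderately disturbing any other pair is almost free.

Write $\bar U$ for $U$ with its entries clipped to $[-q^{50},q^{50}]$. Call $U$ *successful* if $D(\bar U)\le(m-0.1M)g$.

**Lemma 3.** *For all large $q$:*

*(a) If $A$ is an independent set of size $M$, then $D(L+\mathbf 1_A\mathbf 1_A^\top)\le(m-0.9M)g$.*

*(b) If $U$ is successful, then $Z:=U-L$ has $|Z_{ab}|\le q^{-5}$ on edges, and has more than $M/20$ diagonal entries that are at least $q^{-3}$. If also $\kappa\ge-2$ everywhere, then $|Z_{ab}|\le q^{47}$ everywhere.*

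To obtain actual bits, let $N$ be a multiple of $m$. The *blow-up* of an $m\times m$ matrix repeats each row and each column $N/m$ times. Draw $\mathbf X\in\{\pm1\}^{N\times N}$ with independent entries whose logits are the blow-up of $T$. Let $h_0$ be the average entropy of an entry, and put

$$\tau_0:=h_0+\frac{(m-0.8M)g}{m^2},\qquad \epsilon_0:=q^{-20C-13}.$$

**Lemma 4.** *Let $N\ge\epsilon_0^{-3}$ and $K\le q$. Each conclusion below holds with probability $1-o(1)$ as $q\to\infty$.*

*(a) If $A$ is an independent set of size $M$, then the blow-up of $L+\mathbf 1_A\mathbf 1_A^\top$ has loss at most $\tau_0$.*

*(b) If no matrix of rank at most $K$ is successful, then $\mathrm{OPT}_K\ge\tau_0+3\epsilon_0$.*

### 3.2 A Graph That Resists Polynomial Rank

We next need a graph in which a low-rank matrix as in Lemma 3(b) is as hard to find as a large independent set.

The starting point is a theorem of Håstad (2001). Given a CNF formula $\varphi$ with three distinct variables per clause, it is NP-hard to distinguish the case that $\varphi$ is satisfiable from the case that no assignment satisfies more than $9/10$ of its clauses. In the second case we call $\varphi$ *far*.

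Let $q=2^t$ be the least power of two that is at least the size of $\varphi$. Form $t$ *layers*, each consisting of $q$ copies of $\varphi$, with all copies on disjoint variables.

- A *test* consists of one clause from each layer.
- A *view* of a test is an assignment to its $3t$ variables that satisfies its clauses. We identify a view with its set of true literals. Every test has $7^t$ views.

Draw $M:=q^3$ tests independently and uniformly. The vertices of $G$ are the $m=M7^t$ pairs $a=(j_a,S_a)$ in which $S_a$ is a view of test number $j_a$. Two vertices are adjacent when their views contain complementary literals.

**Theorem 5.** *If $\varphi$ is satisfiable, then $G$ has an independent set of size $M$. If $\varphi$ is far, then with probability $1-o(1)$ every real matrix $Z$ with*

$$\operatorname{rank}Z\le q^{1/100},\qquad |Z_{ab}|\le q^{47}\ \text{ everywhere},\qquad |Z_{ab}|\le q^{-5}\ \text{ on edges}$$

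*has at most $M/20$ diagonal entries that are at least $q^{-3}$.*

The proof has two steps. First, complementary literals must occupy nearly orthogonal parts of the available space. So a low-rank matrix can disagree with its own majority assignment only by giving up half of its remaining dimension. A random test forces $\Omega(t)$ such disagreements, which requires rank $2^{\Omega(t)}$.

Second, this argument uses only a few vectors for each literal, and their number does not grow with the number of tests. The conclusion therefore holds on a polynomial-size sample of tests, for all matrices at once.

### 3.3 The Reduction

It remains to write a profile of $G$ with few hidden units.

**Lemma 6.** *With probability $1-o(1)$, one can efficiently construct a profile $\kappa$ of $G$ with $C=42$ and $\kappa\ge-2$, together with a factorization $L=\mathbf W_0\mathbf E_0$ in which $\mathbf E_0\in\{\pm1\}^{H_0\times m}$ has a row of ones and $H_0=O(t^4)$.*

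> **Algorithm 1** (Hard data for binary autoencoding)
>
> **Input:** a formula $\varphi$ as in Section 3.2, and an exponent $\gamma$.
>
> 1. Sample $q^3$ tests and form $G$.
> 2. Construct the profile of Lemma 6, and from it $T$.
> 3. Let $N$ be the least multiple of $m$ with $N\ge\epsilon_0^{-1/\gamma}$.
> 4. Sample $\mathbf X$ from the blow-up of $T$.
>
> **Output:** $\mathbf X$, $H=H_0+1$, and a rational $\tau\in[\tau_0,\tau_0+\epsilon_0]$.

## 4 Discussion and Related Work

Minimizing $\mathcal L$ under a rank constraint is also known as logistic PCA (Collins et al. (2001)). Hardness at a fixed width follows from earlier work. The condition $\mathrm{OPT}_H=0$ says that $\mathbf X$ has sign rank at most $H$, and deciding this is NP-hard (Basri et al. (2009); Bhangale & Kopparty (2015)). Baldi (2012) proved hardness for unrestricted Boolean autoencoders, and Gillis et al. (2026) study the complexity of other nonlinear factorizations. To our knowledge, no earlier hardness result for logistic PCA allows the learner a polynomial factor of extra width.

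The closest results concern completion and weighted approximation of matrices. Srebro & Jaakkola (2003) treated logistic PCA as a sequence of weighted least-squares problems, and Lemma 3 uses that connection in the opposite direction. Gillis & Glineur (2011) proved weighted rank-one approximation hard by heavily penalizing forbidden pairs, a device we also use. In our setting the weights cannot be chosen freely, because the autoencoder has to pay for them in hidden units. Hardt et al. (2014) and Chawin & Haviv (2025) obtained gaps between constant ranks for bounded matrix completion. Their reductions from coloring discretize the space of vectors, at a cost exponential in the rank. The corresponding cost in Theorem 5 is polynomial.

Our graph is the conflict graph of Feige et al. (1996), sparsified in the manner of Berman & Schnitger (1992). Matrices that have nonzero diagonal and vanish on prescribed pairs go back to Haemers (1979). The new ingredient is the soundness analysis against polynomial rank. The counting in Lemma 4 follows Srebro et al. (2004), and Proposition 2 is a direct application of the Frank–Wolfe method (Jaggi (2013)).

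### 4.1 Scope of the Result

Theorem 1 is a worst-case statement, and is compatible with global convergence on well-behaved sources such as those of Shevchenko et al. (2023). Its exponent $c$ is tiny, and we have not determined the best one.

The theorem also needs a vanishing error $\epsilon$. By Proposition 2, this is unavoidable for competitors with small logits. We do not settle the case of constant error against unbounded logits. Nor do we settle the lossless case, which is the problem of approximating sign rank (Alon et al. (2016)).

## 5 Extensions

### 5.1 A Constant Number of Hidden Units

If the competitor may use encodings in $[-1,1]$, as in Balsubramani (2016), an absolute constant number of units is already out of reach at every constant width.

**Theorem 7.** *Fix any integer $K$ and any $\gam\in(0,1/3]$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm, given $\mathbf X\in\{\pm1\}^{N\times N}$, finds a $K$-unit autoencoder with loss at most $\mathrm{OPT}_{26}+N^{-\gamma}$.*

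### 5.2 Weighted PCA

When weights are part of the input, no hidden units are needed to create them. Theorem 5 then separates rank one from polynomial rank.

**Corollary 8.** *Let $F(Z):=\sum_{a,b}\omega_{ab}(Z_{ab}-I_{ab})^2$, where $\omega$ is a given $m\times m$ matrix of positive weights with polynomially bounded ratios. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm finds a matrix $Z$ of rank at most $m^{1/600}$ with*

$$F(Z)\le(1+m^{-1/2})\inf_{\operatorname{rank}Z'\le1}F(Z').$$

## References

D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.

N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016.

B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.

P. Baldi. Autoencoders, unsupervised learning, and deep architectures. *ICML Workshop on Unsupervised and Transfer Learning*, 2012.

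P. Baldi and K. Hornik. Neural networks and principal component analysis. *Neural Networks*, 1989.

A. Balsubramani. Optimal binary autoencoding with pairwise correlations. arXiv:1611.02268, 2016.

R. Basri, P. Felzenszwalb, R. Girshick, D. Jacobs, and C. Klivans. Visibility constraints on features of 3D objects. *CVPR*, 2009.

P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Information and Computation*, 1992.

A. Bhangale and S. Kopparty. The complexity of computing the minimum rank of a sign pattern matrix. arXiv preprint, 2015.

D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. *MFCS*, 2025.

M. Collins, S. Dasgupta, and R. Schapire. A generalization of principal components analysis to the exponential family. *NIPS*, 2001.

U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.

U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *JACM*, 1996.

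N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.

N. Gillis, S. Saha, S. Sicilia, and A. Vandaele. On the complexity of low-rank matrix signing and entrywise power matrix factorization. arXiv:2607.04875, 2026.

W. Haemers. On some problems of Lovász concerning the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*, 1979.

M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

J. Håstad. Some optimal inapproximability results. *JACM*, 2001.

M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.

R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

A. Shevchenko, K. Kögler, H. Hassani, and M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. *ICML*, 2023.

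N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*, 2004.

N. Srebro and T. Jaakkola. Weighted low-rank approximations. *ICML*, 2003.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

## A Proofs

Throughout, $q$ is sufficiently large. We call a diagonal entry of $Z$, and its vertex, *active* if the entry is at least $q^{-3}$.

### A.1 From Graphs to Data

**Proof of Lemma 3.** The derivative of $d(y,y')$ in $y'$ is $\sigma(y')-\sigma(y)$, so

$$d(y,y+z)=\int_0^z(z-s)\,\sigma'(y+s)\,ds.$$

We have $e^{-|y|}/4\le\sigma'(y)\le e^{-|y|}$, and $r-1+e^{-r}\ge\min(r^2,r)/3$ for $r\ge0$. Hence for $y\ge0$,

$$d(y,y+z)\ge\tfrac1{12}e^{-y}\min(z^2,|z|)\ \text{ for all }z,\qquad d(y,y+z)\le\tfrac12e^{1-y}\ \text{ for }|z|\le1.\tag{2}$$

Put $w:=e^{-C\Lambda}=q^{-20C}$. By (2), $w/33\le g\le w$. Note also that $e^{-0.9\Lambda}=q^{-18}$.

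(a) The matrix $L+\mathbf 1_A\mathbf 1_A^\top$ differs from $T$ on $m-M$ diagonal entries, each costing $g$. It also differs by $1$ on fewer than $M^2$ nonadjacent pairs, each costing at most $2wq^{-18}$. Since $M\le q^6$, these pairs cost at most $0.1Mg$ in total.

(b) Let $\bar Z:=\bar U-L$. Every term of $D(\bar U)$ is at most $mg\le q^6w$. With $z=\bar U_{ab}-T_{ab}$, inequality (2) gives

$$\min(z^2,|z|)\le33\,q^{6-20\kappa_{ab}}.$$

On edges this yields $|\bar Z_{ab}|\le q^{-5}$. Wherever $\kappa_{ab}\ge-2$, it yields $|\bar Z_{ab}|\le q^{47}$. Since $0\le L_{ab}\le q^5$, in either case the entry was not clipped, so $Z_{ab}=\bar Z_{ab}$.

The function $s\mapsto d(C\Lambda+1,C\Lambda+s)$ is convex. At zero it has value $g$ and derivative in $[-w,0]$. So a diagonal entry with $\bar Z_{aa}<q^{-3}$ costs at least $g-wq^{-3}$. If there are $k$ other diagonal entries, then by (1),

$$(m-0.1M)g\ \ge\ (m-k)g-mwq^{-3}\ \ge\ (m-k-0.033M)g.$$

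Thus $k>M/20$. At these $k$ entries $\bar U_{aa}$ is positive, so $Z_{aa}\ge\bar Z_{aa}\ge q^{-3}$. ∎

**Proof of Lemma 4.** Given an $N\times N$ matrix $U$, form an $m\times m$ submatrix $U'$ by keeping one uniformly random copy of each row and column index. The expected loss over the data satisfies

$$\mathbb E_{\mathbf X}\,\mathcal L(U)=h_0+m^{-2}\,\mathbb E\,D(U').\tag{3}$$

Since $g\ge q^{-20C}/33$ and $m\le q^6$, we also have $Mg/m^2\ge10\epsilon_0$.

Put $\beta:=q^{50}$. For a fixed $U$ with entries in $[-\beta,\beta]$, Hoeffding's inequality gives

$$\Pr\big[\,|\mathcal L(U)-\mathbb E\mathcal L(U)|>\epsilon_0\,\big]\le2\exp\left(-\frac{2\epsilon_0^2N^2}{(\beta+1)^2}\right)\le2\exp(-N^{1.2}).\tag{4}$$

The last step uses $\epsilon_0\ge N^{-1/3}$ and $N\ge q^{2559}$. Part (a) follows from Lemma 3(a), (3) and (4).

For (b), let $U$ have rank at most $K$. So does every submatrix $U'$, and hence none of them is successful. Applying (3) to $\bar U$ gives

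$$\mathbb E\mathcal L(\bar U)\ \ge\ \tau_0+0.7Mg/m^2\ \ge\ \tau_0+7\epsilon_0.$$

Round the entries of $\bar U$ down to multiples of $\epsilon_0$, obtaining $\hat U$. Write $U=\mathbf{WE}$. Then $\hat U$ is determined by the signs of the polynomials $(\mathbf{WE})_{vi}-k\epsilon_0$, for integers $|k|\le\beta/\epsilon_0$. These are $s\le3N^3$ quadratic polynomials in $r=2NK\le s$ variables.

Such a family has at most $(16es/r)^r$ sign patterns in $\{-,0,+\}^s$ (Warren (1968); Pollack & Roy (1993)). So there are at most $\exp(N^{1.1})$ possible matrices $\hat U$. By (4), with probability $1-o(1)$ each of them has loss within $\epsilon_0$ of its expectation.

The loss of an entry is 1-Lipschitz in its logit, and clipping raises it by at most $e^{-\beta}\le\epsilon_0$. Therefore

$$\mathcal L(U)\ \ge\ \mathcal L(\hat U)-2\epsilon_0\ \ge\ \mathbb E\mathcal L(\hat U)-3\epsilon_0\ \ge\ \mathbb E\mathcal L(\bar U)-4\epsilon_0\ \ge\ \tau_0+3\epsilon_0.\qquad∎$$

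### A.2 Soundness Against Polynomial Rank

**Proof of Theorem 5.** If $\varphi$ is satisfiable, use one satisfying assignment in every copy. It induces a view of each test, and these $M$ vertices are pairwise nonadjacent.

Now suppose that $\varphi$ is far. Put $R:=\lfloor q^{1/100}\rfloor$ and $\theta:=q^{-3}/2$.

*Strategies.* A *strategy* assigns to each literal $\ell$ two sets $P_\ell,Q_\ell\subseteq\mathbb R^R$, such that for every $\ell$,

$$|\langle u,v\rangle|\le\frac\theta{2R}\qquad\text{for all }u\in P_\ell,\ v\in Q_{\neg\ell}.\tag{5}$$

For a set $S$ of literals, let $\rho(S)$ be the largest number of pairs $(u_i,v_i)$ with

$$u_i\in\bigcap_{\ell\in S}P_\ell,\qquad v_i\in\bigcap_{\ell\in S}Q_\ell,\qquad\langle u_i,v_i\rangle\ge\theta,\qquad|\langle u_i,v_k\rangle|\le\frac\theta{2R}\quad(i\ne k).$$

When $S$ is empty, both intersections are $\mathbb R^R$. Clearly $\rho$ cannot increase when $S$ grows. Moreover,

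$$\rho(S)\le R,\qquad\rho(S\cup\{\ell\})+\rho(S\cup\{\neg\ell\})\le\rho(S).\tag{6}$$

For the first inequality, the inner products of $R+1$ such pairs would form a strictly diagonally dominant matrix. That matrix would have rank $R+1$, which is impossible in $\mathbb R^R$. For the second, concatenate the two families of pairs. All cross terms are bounded by (5).

Say that the strategy *supports* a view $S$ if $\rho(S)\ge1$. Let $Y$ be the number of supported views of a uniformly random test. Distinct views of one test contain complementary literals. So taking one pair from each supported view gives a family counted by $\rho(\emptyset)$, and $Y\le R$.

*A fixed strategy supports few views.* Fix a set $S$ of literals from the first $i-1$ layers. Define an assignment to layer $i$ as follows: for each variable, make true the literal $\ell$ with the larger value of $\rho(S\cup\{\ell\})$, breaking ties arbitrarily. By (6), every false literal $\ell$ has $\rho(S\cup\{\ell\})\le\rho(S)/2$.

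A clause of layer $i$ has seven satisfying patterns $S'$, each a set of three literals. At most one pattern consists entirely of true literals. Such a pattern exists only if our assignment satisfies the clause, which happens for at most $9/10$ of the clauses. Averaging over the clause,

$$\mathbb E\sum_{S'}\rho(S\cup S')^8\ \le\ \left(\frac9{10}+\frac7{256}\right)\rho(S)^8\ \le\ 0.93\,\rho(S)^8.$$

The clauses of a test are independent, so we may apply this one layer at a time. Since $0.93<2^{-1/10}$,

$$\mathbb EY\ \le\ \mathbb E\sum_{\text{views }S}\rho(S)^8\ \le\ 0.93^tR^8\ \le\ q^{-1/50}\ \le\ \frac1{40}.$$

By Hoeffding's inequality, a fixed strategy supports the views of more than $M/20$ vertices of $G$ with probability at most

$$\exp\left(-\frac{q^3}{800R^2}\right).\tag{7}$$

*A small family of strategies.* Let $\Gamma$ be the set of vectors in $\mathbb R^R$ whose coordinates are multiples of $q^{-60}$ of magnitude at most $q^{47}$. Call a strategy *discrete* if each $P_\ell$ and each $Q_\ell$ has the form

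$$\Big\{\sum_{i=1}^R\lambda_iz_i:\ |\lambda_i|\le1\Big\},\qquad z_1,\dots,z_R\in\Gamma.\tag{8}$$

There are at most $2tq^2$ literals, and $\ln|\Gamma|=O(Rt)$. So there are $\exp(O(q^2R^2t^2))$ discrete strategies, and this family does not depend on the sampled tests. By (7) and a union bound, with probability $1-o(1)$ every discrete strategy supports the views of at most $M/20$ vertices. Assume that this event holds.

*Every admissible matrix gives a discrete strategy.* We use barycentric spanners (Awerbuch & Kleinberg (2004)). Every finite set of vectors contains a basis of its span in which all members of the set have coefficients in $[-1,1]$. Indeed, a basis of maximum volume has this property by Cramer's rule.

Let $Z$ be as in the theorem. Taking such a basis for its rows, and padding with zeros, gives $Z_{ab}=\langle u_a,v_b\rangle$ in $\mathbb R^R$ with $\|u_a\|_\infty\le1$ and $\|v_b\|_\infty\le q^{47}$.

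Round these vectors toward zero into $\Gamma$, keeping their names. Each inner product changes by at most $R(q^{47}+1)q^{-60}\le q^{-5}$. Thus $|\langle u_a,v_b\rangle|\le2q^{-5}$ on edges, and $\langle u_a,v_a\rangle\ge\theta$ at active vertices.

For each literal $\ell$, let $P_\ell$ be the set (8) generated by a barycentric spanner of $\{u_a:\ell\in S_a\}$, padded with zero vectors. Define $Q_\ell$ in the same way from $\{v_a:\ell\in S_a\}$.

Every vertex containing $\ell$ is adjacent to every vertex containing $\neg\ell$. So for $u\in P_\ell$ and $v\in Q_{\neg\ell}$,

$$|\langle u,v\rangle|\le2R^2q^{-5}\le\frac\theta{2R}.$$

We have therefore defined a discrete strategy. For each active vertex $a$, the pair $(u_a,v_a)$ shows that this strategy supports $S_a$. Hence at most $M/20$ vertices are active. ∎

### A.3 The Profile and the Main Theorem

**Proof of Lemma 6.** In each layer, two random tests use the same copy of $\varphi$ with probability $1/q$. They do so in eight or more layers with probability at most $t^8q^{-8}$. There are fewer than $q^6$ pairs of sampled tests, so with probability $1-o(1)$ any two of them share at most $21$ variables.

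Let $c_{ab}$ be the number of literals of $S_a$ whose negations lie in $S_b$. Let $s_{ab}$ be the indicator that $j_a=j_b$. Define

$$\kappa^0_{ab}:=2c_{ab}-2c_{ab}s_{ab}+2s_{ab}-I_{ab}.$$

Distinct views of one test are adjacent. So $\kappa^0$ equals $1$ on the diagonal, lies in $[2,42]$ on edges, and vanishes elsewhere.

We can write $\kappa^0_{ab}=\langle\psi_a,\phi_b\rangle$, using coordinates indexed by literals, (test number, literal) pairs, test numbers and vertices.

- The vector $\phi_b$ has ones at $\ell$ and $(j_b,\ell)$ for each $\ell\in S_b$, at $j_b$, and at $b$.
- The vector $\psi_a$ has $2$ at $\neg\ell$ and $-2$ at $(j_a,\neg\ell)$ for each $\ell\in S_a$. It also has $2$ at $j_a$ and $-1$ at $a$.

All other coordinates are zero, so both vectors have squared norm $O(t)$.

Let $\Pi$ be a uniformly random sign matrix with $h$ rows. For fixed vectors $\psi,\phi$ and $0<\eta<1$, the quantity $\langle\Pi\psi,\Pi\phi\rangle/h$ is within $\eta\|\psi\|\|\phi\|$ of $\langle\psi,\phi\rangle$, except with probability $4e^{-\Omega(\eta^2h)}$ (Achlioptas (2003), with polarization). So for a suitable $h=O(t^3)$, with probability $1-o(1)$,

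$$\kappa^1_{ab}:=\langle\Pi\psi_a,\Pi\phi_b\rangle/h$$

is within $0.01$ of $\kappa^0_{ab}$ for all $a,b$.

Put $\kappa_{ab}:=\kappa^1_{ab}/\kappa^1_{aa}-1$. This vanishes on the diagonal, lies in $[0.9,42]$ on edges, and lies in $[-2,-0.9]$ elsewhere.

Let column $b$ of $\mathbf E_0$ list a constant $1$, followed by the $6t+2$ columns of $\Pi$ selected by $\phi_b$. The vector $\Pi\phi_b$ is the sum of those columns. So each row of $L$ is a linear combination of the rows of $\mathbf E_0$, and $H_0=(6t+2)h+1=O(t^4)$. ∎

**Proof of Theorem 1.** Apply Håstad's reduction and then Algorithm 1. The conditions (1) hold, because $m/M=7^t\le q^{2.81}$ and $L_{ab}\le44\Lambda$.

Here $\epsilon_0=q^{-853}$, so $q^{853}\le N^\gamma\le2q^{853}$. Consequently $N$ is polynomial in $q$, $N\ge\epsilon_0^{-3}$, $\epsilon\le\epsilon_0$, and $K+H_0\le q^{1/100}$. Computing the sampling probabilities to accuracy $N^{-3}$ changes the law of $\mathbf X$ by $o(1)$ in total variation, so the reduction runs in polynomial time.

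Suppose that $\varphi$ is satisfiable, and let $A$ be the independent set from Theorem 5. Append the row $2\mathbf 1_A^\top-\mathbf 1^\top$ to $\mathbf E_0$. The row span of this sign matrix contains every row of $L+\mathbf 1_A\mathbf 1_A^\top$. The blow-up of that matrix therefore has binary encodings with $H$ units, and its entries are $O(\log N)$. By Lemma 4(a), its loss is at most $\tau_0\le\tau$.

Suppose that $\varphi$ is far. If some $U$ of rank at most $K$ were successful, then $Z=U-L$ would have rank at most $q^{1/100}$, and Lemma 3(b) would contradict Theorem 5. So Lemma 4(b) gives

$$\mathrm{OPT}_K\ \ge\ \tau_0+3\epsilon_0\ \ge\ \tau+2\epsilon.$$

Finally, given an $(H,K,\epsilon)$-learner, we could decide satisfiability by evaluating the loss of its output to accuracy $\epsilon/3$. ∎

**Proof of Proposition 2.** Every competitor lies in the nuclear-norm ball of radius $r=\beta\sqrt{HnV}$, whose Frobenius diameter is $2r$. The Hessian of $\mathcal L$ has norm at most $1/(4nV)$. So the curvature constant of $\mathcal L$ on this ball is at most $H\beta^2$.

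By Theorem 1 of Jaggi (2013), $k$ Frank–Wolfe steps with approximate linear minimization have error at most $4H\beta^2/(k+2)$. Each step computes an approximate top singular pair and raises the rank by at most one. Start from zero and take $k=\lceil4H\beta^2/\epsilon\rceil$. Rescaling the resulting factors puts the encodings in $[-1,1]$. ∎

### A.4 Proofs of the Extensions

**Proof of Theorem 7.** We use the following form of Label Cover (Raz (1998); Feige (1998)). An instance is a simple bipartite graph of maximum degree at most $\Delta$, with a set of accepted label pairs in $[s]^2$ for each edge. For every $\delta>0$ there are constants $\Delta,s$ for which it is NP-hard to distinguish the case that some labeling satisfies all edges from the case that none satisfies more than a $\delta$ fraction.

Put $R:=K+25$ and $\delta:=1/(20R^2)$. Let $M$ be the number of edges of the instance, and name its nodes by consecutive integers.

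The vertices of $G$ are the tuples $(x,y,\lambda,\mu)$ in which $(\lambda,\mu)$ is accepted on the edge $(x,y)$. Two tuples are adjacent when they give different labels to a common node. There are $m\le s^2M$ tuples. Take $q$ to be the maximum of $m$, the number of nodes, and a large constant.

*The profile.* Color the nodes by $\chi$ with values in $[\Delta^2]$, so that distinct nodes with a common neighbor get different colors. For an attribute $f$ of a tuple, abbreviate $[\![f]\!]:=(f(a)-f(b))^2$. Define

$$\kappa'_{ab}:=[\![\lambda]\!]+[\![\mu]\!]+s^2[\![\chi(y)]\!]\big(2[\![\lambda]\!]-1\big)+s^2[\![\chi(x)]\!]\big(2[\![\mu]\!]-1\big).$$

Choose an integer $C\ge42$, depending only on $\Delta$ and $s$, that bounds $|\kappa'_{ab}|$. Set

$$\kappa_{ab}:=\kappa'_{ab}-(C+1)[\![x]\!][\![y]\!].$$

To see that $\kappa$ is a profile, consider three cases.

- If $a$ and $b$ share no node, then $\kappa_{ab}\le-1$.
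- If they share both nodes, then $\kappa_{ab}=[\![\lambda]\!]+[\![\mu]\!]$. This is zero when $a=b$, and at least $1$ otherwise.
- If they share only $x$, then $[\![\chi(x)]\!]=0$ and $[\![\chi(y)]\!]\ge1$. So $\kappa_{ab}\ge1$ when their labels for $x$ differ, and $\kappa_{ab}\le(s-1)^2-s^2\le-1$ when these labels agree. Sharing only $y$ is symmetric.

Also $L_{ab}=O(q^4\ln q)$, so (1) holds.

As a function of $b$, each row of $L$ is a combination of monomials in one of the pairs $(\chi(y),\lambda)$, $(\chi(x),\mu)$ and $(x,y)$, of degree at most two in each variable. Each pair gives nine monomials, and the constant is common to all three. So $\operatorname{rank}L\le25$.

*The gap.* A satisfying labeling gives an independent set of size $M$. Then $\mathrm{OPT}_{26}\le\tau_0$ with probability $1-o(1)$, by Lemma 4(a).

Conversely, suppose that some $U$ of rank at most $K$ is successful, so that $Z=U-L$ has rank at most $R$. By Lemma 3(b), more than $M/20$ tuples are active. No $R+1$ active tuples are pairwise adjacent, since they would index a strictly diagonally dominant submatrix of $Z$. Hence the active tuples give each node at most $R$ different labels.

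Label each node independently and uniformly from its list, or arbitrarily if the list is empty. Each active tuple agrees with this labeling with probability at least $R^{-2}$. For distinct tuples on the same edge, these events are disjoint. So the expected number of satisfied edges exceeds $M/(20R^2)=\delta M$.

Thus, when no labeling satisfies more than a $\delta$ fraction, no matrix of rank at most $K$ is successful. Lemma 4(b) then gives $\mathrm{OPT}_K\ge\tau_0+3\epsilon_0$ with probability $1-o(1)$. Choose $N$ and $\tau$ as in Algorithm 1, and conclude as in Theorem 1. ∎

**Proof of Corollary 8.** Use the graph of Theorem 5. Give weight $q^{18}$ to edges, $1$ to the diagonal, and $q^{-18}$ to all other pairs.

An independent set $A$ of size $M$ gives

$$F(\mathbf 1_A\mathbf 1_A^\top)\le m-M+M^2q^{-18}\le m-0.9M.$$

Suppose that $\varphi$ is far, and that some $Z$ of rank at most $m^{1/600}\le q^{1/100}$ has $F(Z)\le m-0.1M$. Since $m\le q^6$, its entries have magnitude at most $q^{-6}$ on edges and at most $q^{12}$ everywhere. By Theorem 5, at most $M/20$ diagonal entries are active. Then (1) gives

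$$F(Z)\ge(m-M/20)(1-2q^{-3})>m-0.1M,$$

which is a contradiction.

Finally, $\sqrt m=56^{t/2}$, so the ratio between the two thresholds satisfies

$$\frac{m-0.1M}{m-0.9M}\ \ge\ 1+0.8\cdot7^{-t}\ \ge\ 1+m^{-1/2}.$$

An algorithm as in the statement would therefore distinguish the two cases. ∎
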